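\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A short error analysis for global minima of semilinear optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small {\bf Abstract:} In \cite{ADH18} Ahmad Ali, Deckelnick and Hinze prove an error estimate of order $h^{1-\varepsilon}$ for the variational discretization of a semilinear elliptic control problem with pointwise control and state constraints on a convex polygon. They assume a structural condition on the nonlinearity, quasi-uniform meshes which resolve the set where the state is constrained, and discrete adjoint states which satisfy their criterion for global optimality with a margin independent of $h$. We give a simpler proof under the same hypotheses. It rests on one auxiliary function and one identity, and it needs finite element error estimates only for the Ritz projection of the Laplacian. The resulting order, $h|\ln h|$, is slightly better.}

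\section{Introduction}
The subject of this note is the finite element approximation of
\[
(\mathbb{P}) \quad \min_{u \in U_{ad}} J(u):=\frac12 \|y-y_0\|_{L^2(\Omega)}^2+\frac{\alpha}{2}\|u\|_{L^2(\Omega)}^2,
\]
where the state solves
\begin{equation}\label{pde}
-\Delta y+\phi(y)=u \ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{equation}
and the bounds $u_a\le u\le u_b$ in $\Omega$ and $y_a\le y\le y_b$ in $K$ are imposed. For a convex polygon $\Omega$ and nonlinearities with $|\phi''|\le M(\phi')^{1/r}$, Ahmad Ali, Deckelnick and Hinze \cite{ADH16} found an explicit number $\eta$ such that a stationary point is a global minimum whenever the $L^q$-norm of its adjoint state is at most $\eta$. In \cite[Theorem 3.1]{ADH18} they showed that discrete solutions which satisfy this bound with $\kappa\eta$, $\kappa<1$, on quasi-uniform meshes resolving $K$ converge with the order $\sqrt{|\ln h|}\,h^{3/2-1/s}$ for each $1<s<2$. Our aim is a simpler proof of that theorem.

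The idea is to write the discrete state as the Ritz projection of an $H^2$-function $y^h$. The difference between the exact state and $y^h$ can then be inserted into both adjoint equations, and subtracting the two gives the error estimate almost directly.

We proceed as follows. In \S~\ref{sec:setting} we fix the data and recall the two optimality systems. The error estimate is stated and proved in \S~\ref{sec:error}. One of its ingredients is a classical interior estimate for the Ritz projection, of which the Appendix contains a direct proof.

Let us first indicate the related literature. The first order conditions for semilinear problems with state constraints go back to \cite{Casas93}, and variational discretization to \cite{Hinze}. For linear state equations in two dimensions the order $h^{1-\varepsilon}$ is obtained in \cite{DH07,Meyer}. The order $h|\ln h|$ is obtained in \cite{DH08} for bounded controls, and in \cite{CMV} through additional regularity of the multiplier.

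For semilinear equations, Neitzel, Pfefferer and R\"osch \cite{NPR} estimate the error near a local solution with quadratic growth. The preprint \cite{Vierling} reports the order $h$ for a model problem under a Slater condition, strict complementarity and a second order condition. The criterion of \cite{ADH16} is extended in \cite{ADH19}. We are not aware of a proof of the theorem of \cite{ADH18} other than the one given by its authors; see also the thesis \cite{Ali}.

Several devices below are borrowed. The function $y^h$ occurs in \cite{ADH16}, where it serves to prove uniform convergence. For linear--quadratic problems, lifting the discrete state to $H^2$ is the basis of the analysis of Brenner, Gedicke and Sung \cite{BGS}; compare \cite{BSung}. The bound on the discrete multiplier and the computation in Lemma~\ref{lem:rem} are adapted from \cite{ADH16}, and a logarithmic $H^1$-bound for the discrete adjoint state is used in \cite{DH08}.

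\section{Problem Setting and discretization}\label{sec:setting}

\subsection{Assumptions}\label{sec:ass}
The data are those of \cite{ADH18}.
\begin{itemize}
\item $\Omega$ is a bounded convex polygon in $\mathbb{R}^2$, and $K\subset\Omega$ is compact, possibly empty.
\item The control bounds are constants $u_a\le u_b$, where $u_a=-\infty$ and $u_b=\infty$ are allowed.
\item The state bounds $y_a,y_b\in W^{2,\infty}(\Omega)$ vanish on $\partial\Omega$, and $y_a<y_b$ on $K$.
\item $\alpha>0$ and $y_0\in L^2(\Omega)$.
\item $\phi\in C^2(\mathbb{R})$ is nondecreasing, and for some $r>1$ and $M>0$
\begin{equation}\label{phi}
|\phi''|\le M(\phi')^{1/r}\quad\text{on }\mathbb{R}.
\end{equation}
\end{itemize}
We take $M>0$ because $M^{-1}$ appears in \eqref{eta}; an affine $\phi$ satisfies \eqref{phi} with every $M>0$. By \eqref{phi} the function $(1+\phi')^{1-1/r}$ has a bounded derivative, so that $\phi$ grows at most polynomially.

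We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\mu,v\rangle$ for $\int v\,d\mu$. Constants $c$ do not depend on the mesh size.

\subsection{The State Equation}
Let $V:=H^2(\Omega)\cap H^1_0(\Omega)$. Since $\Omega$ is convex, $-\Delta$ maps $V$ isomorphically onto $L^2(\Omega)$, see \cite{Grisvard}. In particular
\begin{equation}\label{reg}
\|v\|_{L^\infty(\Omega)}+\|v\|_{H^2(\Omega)}\le c\|\Delta v\|\qquad\forall\, v\in V.
\end{equation}
Each $u\in L^2(\Omega)$ determines a unique solution $y\in V$ of \eqref{pde}.

\subsection{The Optimal Control Problem $(\mathbb{P})$}
Put $U_{ad}:=\{u\in L^2(\Omega): u_a\le u\le u_b\text{ a.e.}\}$ and $Y_{ad}:=\{z\in C(K): y_a\le z\le y_b\}$. The optimality system of $(\mathbb{P})$ asks for $\bar u\in U_{ad}$, $\bar y\in V$, $\bar p\in L^2(\Omega)$ and a measure $\bar\mu\in\mathcal M(K)$ with
\begin{align}
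&-\Delta\bar y+\phi(\bar y)=\bar u,\qquad \bar y|_K\in Y_{ad},\label{c1}\\
&(\bar p,-\Delta v)=\langle\lambda,v\rangle:=(\bar y-y_0-\phi'(\bar y)\bar p,v)+\langle\bar\mu,v\rangle&&\forall\, v\in V,\label{c2}\\
&(\bar p+\alpha\bar u,u-\bar u)\ge0&&\forall\, u\in U_{ad},\label{c3}\\
&\langle\bar\mu,z-\bar y\rangle\le0&&\forall\, z\in Y_{ad}.\label{c4}
\end{align}
With $q:=\frac{3r-2}{r-1}>3$ and $\rho:=\frac1q+\frac1r$, the threshold of \cite{ADH16} is
\begin{equation}\label{eta}
\eta:=\alpha^{\frac\rho2}\,C_q^{\frac{2-2r}{r}}M^{-1}\Big(\frac{r-1}{2r-1}\Big)^{\frac{1-r}{r}}q^{\frac1q}\,r^{\frac1r}\rho^{\frac\rho2}(2-\rho)^{\frac\rho2-1}.
\end{equation}
Here $C_q$ is any constant for which the Gagliardo--Nirenberg inequality
\begin{equation}\label{GN}
\|f\|_{L^q(\mathbb{R}^2)}\le C_q\|f\|_{L^2(\mathbb{R}^2)}^{2/q}\|\nabla f\|_{L^2(\mathbb{R}^2)}^{1-2/q}
\end{equation}
holds on $H^1(\mathbb{R}^2)$.

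\subsection{Variational Discretization}
Let $\mathcal T_h$ be an admissible triangulation of $\Omega$ by open triangles of maximal diameter $h$. We denote by $X_{h0}\subset H^1_0(\Omega)$ the space of continuous piecewise linear functions, by $I_h$ the Lagrange interpolation, and by $R_h:H^1_0(\Omega)\to X_{h0}$ the Ritz projection:
\[
(\nabla(v-R_hv),\nabla v_h)=0\qquad\forall\, v_h\in X_{h0}.
\]
Let $\mathcal N_h$ consist of the vertices $x_j$ of those triangles which meet $K$. Problem $(\mathbb{P}_h)$ arises from $(\mathbb{P})$ when \eqref{pde} is replaced by its Galerkin approximation in $X_{h0}$ and the state bounds are required only on $\mathcal N_h$.

The discrete optimality system asks for $\bar u_h\in U_{ad}$, $\bar y_h,\bar p_h\in X_{h0}$ and $\bar\mu_h=\sum_{x_j\in\mathcal N_h}\bar\mu_j\delta_{x_j}$ such that, for all $v_h\in X_{h0}$,
\begin{align}
&(\nabla\bar y_h,\nabla v_h)=(\bar u_h-\phi(\bar y_h),v_h),\qquad y_a\le\bar y_h\le y_b\text{ on }\mathcal N_h,\label{d1}\\
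&(\nabla\bar p_h,\nabla v_h)=\langle\lambda_h,v_h\rangle:=(\bar y_h-y_0-\phi'(\bar y_h)\bar p_h,v_h)+\langle\bar\mu_h,v_h\rangle,\label{d2}\\
&(\bar p_h+\alpha\bar u_h,u-\bar u_h)\ge0\qquad\forall\, u\in U_{ad},\label{d3}\\
&\langle\bar\mu_h,z-\bar y_h\rangle\le0\qquad\forall\, z:\mathcal N_h\to\mathbb{R}\text{ with }y_a\le z\le y_b.\label{d4}
\end{align}
The formulas in \eqref{c2} and \eqref{d2} define $\lambda$ and $\lambda_h$ as functionals on all of $C(\bar\Omega)$.

\section{Error Analysis}\label{sec:error}
Let $(\mathcal T_h)_{0<h\le h_1}$, $h_1<1$, be a quasi-uniform sequence of triangulations, and put $\ell:=|\ln h|$. The following textbook estimates hold for $v\in V$ and $v_h\in X_{h0}$, see \cite[Chapters 4 and 5]{BS}:
\begin{gather}
\|v-R_hv\|+h\|v-R_hv\|_{H^1(\Omega)}+h\|v-R_hv\|_{L^\infty(\Omega)}\le ch^2\|\Delta v\|,\label{ritz}\\
\|v_h\|_{L^\infty(\Omega)}\le c\sqrt\ell\,\|\nabla v_h\|.\label{dsob}
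\end{gather}
As in \cite{ADH18}, the meshes are required to resolve $K$.

\begin{assumption}\label{ass}
For each $h$, the set $K$ is a union of closures of triangles of $\mathcal T_h$.
\end{assumption}

Thus $\mathcal N_h$ is the set of vertices lying in $K$. We are given solutions $(\bar u_h,\bar y_h,\bar p_h,\bar\mu_h)$ of \eqref{d1}--\eqref{d4} and a number $\kappa\in(0,1)$ with
\begin{equation}\label{small}
\|\bar p_h\|_{L^q(\Omega)}\le\kappa\eta\qquad\text{for }0<h\le h_1.
\end{equation}
The solutions to be compared are identified in \cite[Theorems 3.1, 3.2, 4.2 and the proof of the last]{ADH16}: under \eqref{small}, $\bar u_h$ is the unique global minimum of $(\mathbb{P}_h)$, and $(\mathbb{P})$ has a unique global minimum $\bar u$, which belongs to a solution $(\bar u,\bar y,\bar p,\bar\mu)$ of \eqref{c1}--\eqref{c4} with
\begin{equation}\label{smallc}
\|\bar p\|_{L^q(\Omega)}\le\kappa\eta.
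\end{equation}
This is also the starting point of \cite{ADH18}. It is the only result on the control problem that we quote.

\begin{theorem}\label{thm}
Let the assumptions of \S~\ref{sec:ass}, Assumption~\ref{ass} and \eqref{small} hold on a quasi-uniform sequence of triangulations. Then the global minima $\bar u_h$, $\bar u$ and their states satisfy
\begin{equation}\label{main}
\|\bar u_h-\bar u\|_{L^2(\Omega)}+\|\bar y_h-\bar y\|_{H^1(\Omega)}+\|\bar y_h-\bar y\|_{L^\infty(\Omega)}\le c\,h|\ln h|
\end{equation}
for $0<h\le h_1$. In particular, for each $1<s<2$ the left-hand side is at most $c_s\sqrt{|\ln h|}\,h^{\frac32-\frac1s}$.
\end{theorem}

\begin{remark}
The last assertion is \cite[Theorem 3.1]{ADH18}. It follows from \eqref{main} because $h^{\frac1s-\frac12}\sqrt{|\ln h|}$ is bounded on $(0,1)$. The proof in \cite{ADH18} introduces three auxiliary solutions and splits the error into eight terms. It relies on $L^2$, $L^\infty$ and interior error estimates for the semilinear equation, on an error estimate for the adjoint equation with measure data, and on the $W^{1,s}$-regularity of $\bar p$ and $\bar u$. None of these is used here.
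\end{remark}

Our only auxiliary function is the solution $y^h\in V$ of the linear problem
\[
-\Delta y^h=\bar u_h-\phi(\bar y_h).
\]
By \eqref{d1} we have $\bar y_h=R_hy^h$. Since $(\bar p_h,-\Delta v)=(\nabla\bar p_h,\nabla R_hv)$, the discrete adjoint equation can be written in the same form as \eqref{c2}:
\begin{equation}\label{adj}
(\bar p_h,-\Delta v)=\langle\lambda_h,R_hv\rangle\qquad\forall\, v\in V.
\end{equation}
We prepare the proof with three lemmas.

\begin{lemma}\label{lem:bounds}
For all $h$ we have
\begin{equation}\label{b1}
\|\bar u_h\|+\|\Delta y^h\|+\|\bar y_h\|_{H^1(\Omega)}+\|\bar y_h\|_{L^\infty(\Omega)}\le c.
\end{equation}
For small $h$ we have in addition
\begin{gather}
|\langle\lambda,v\rangle|+|\langle\lambda_h,v\rangle|\le c\big(\|v\|+\|v\|_{L^\infty(K)}\big)\qquad\forall\, v\in C(\bar\Omega),\label{b2}\\
\|\Delta y^h\|_{H^1(\Omega)}\le c\sqrt\ell.\label{b3}
\end{gather}
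\end{lemma}

\begin{proof}
By \eqref{d3}, $\bar u_h$ is the truncation of $-\bar p_h/\alpha$ to $[u_a,u_b]$, so \eqref{small} bounds $\|\bar u_h\|$. Monotonicity gives $\|\nabla\bar y_h\|^2\le(\bar u_h-\phi(0),\bar y_h)$, which bounds $\bar y_h$ in $H^1(\Omega)$ and hence in every $L^t(\Omega)$, $t<\infty$. As $\phi$ grows polynomially, $\|\Delta y^h\|\le c$. Now \eqref{reg} and \eqref{ritz} bound $\bar y_h=R_hy^h$ in $L^\infty(\Omega)$.

Consequently $f_h:=\bar y_h-y_0-\phi'(\bar y_h)\bar p_h$ is bounded in $L^2(\Omega)$. For \eqref{b2} it remains to bound $\sum_j|\bar\mu_j|$ when $K\ne\emptyset$. Let $m:=\frac12(y_a+y_b)\in V$ and $\tau:=\frac14\min_K(y_b-y_a)>0$. For small $h$ we have $|R_hm-m|\le\tau$, so $z(x_j):=R_hm(x_j)+\tau\operatorname{sign}\bar\mu_j$ is admissible in \eqref{d4}. With $v:=y^h-m$ and \eqref{adj} this yields
\[
\tau\sum_j|\bar\mu_j|\le\langle\bar\mu_h,R_hv\rangle=(\bar p_h,-\Delta v)-(f_h,R_hv)\le c.
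\]

Finally, \eqref{d2}, \eqref{b2} and \eqref{dsob} give $\|\nabla\bar p_h\|^2=\langle\lambda_h,\bar p_h\rangle\le c\sqrt\ell\,\|\nabla\bar p_h\|$. Since $|\nabla\bar u_h|\le|\nabla\bar p_h|/\alpha$ and $|\nabla\phi(\bar y_h)|\le c|\nabla\bar y_h|$, we obtain \eqref{b3}.
\end{proof}

The second lemma concerns the Poisson equation alone. It is a case of the interior estimates of Schatz and Wahlbin \cite{SW}; a direct proof is given in the Appendix.

\begin{lemma}\label{lem:int}
For small $h$ and all $v\in V$ with $\Delta v\in H^1(\Omega)$,
\[
\|v-R_hv\|_{L^\infty(K)}\le ch^2\ell^{3/2}\|\Delta v\|_{H^1(\Omega)}.
\]
\end{lemma}

The third lemma bounds the Taylor remainder
\[
Q(y,z):=\phi(z)-\phi(y)-\phi'(y)(z-y).
\]
The computation is the one that produces $\eta$ in \cite{ADH16}. We state it for functions which need not solve any equation, so that it applies to the pair $\bar y,\bar y_h$.

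\begin{lemma}\label{lem:rem}
Let $y,z\in H^1_0(\Omega)\cap L^\infty(\Omega)$ and $A,B\ge0$ satisfy
\[
\|z-y\|\le A,\qquad \|\nabla(z-y)\|^2+(\phi(z)-\phi(y),z-y)\le AB.
\]
Then $|(p,Q(y,z))|\le\frac\kappa2(A^2+\alpha B^2)$ whenever $\|p\|_{L^q(\Omega)}\le\kappa\eta$.
\end{lemma}

\begin{proof}
Put $e:=z-y$, $b:=\int_0^1\phi'(y+te)\,dt$, $\theta:=1-\frac1r$ and $L:=M\big(\frac{r-1}{2r-1}\big)^\theta$. Taylor's formula, \eqref{phi} and H\"older's inequality in $t$ give
\[
|Q(y,z)|\le Me^2\int_0^1(1-t)\,\phi'(y+te)^{1/r}dt\le L|e|^{2\theta}(be^2)^{1/r}.
\]
The numbers $D_1:=\|\nabla e\|^2$ and $D_2:=\int_\Omega be^2\,dx$ satisfy $D_1+D_2\le AB$. Note that $\frac1q+\frac{2\theta}q+\frac1r=1$, so that $\frac{2\theta}q=1-\rho$, and that $\theta(q-2)=1$. Hence H\"older's inequality and \eqref{GN} yield
\[
|(p,Q(y,z))|\le\kappa\eta L\|e\|_{L^q(\Omega)}^{2\theta}D_2^{1/r}\le\kappa\eta LC_q^{2\theta}A^{2-2\rho}D_1^{1/q}D_2^{1/r}.
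\]
By the weighted inequality of arithmetic and geometric means,
\[
(qD_1)^{\frac1q}(rD_2)^{\frac1r}\le\Big(\frac{AB}\rho\Big)^\rho,\qquad
\Big(\frac{A^2}{2-\rho}\Big)^{1-\frac\rho2}\Big(\frac{\alpha B^2}\rho\Big)^{\frac\rho2}\le\frac{A^2+\alpha B^2}2.
\]
Applying these in turn produces the constant
$LC_q^{2\theta}q^{-\frac1q}r^{-\frac1r}\rho^{-\frac\rho2}(2-\rho)^{1-\frac\rho2}\alpha^{-\frac\rho2}$, which is $\eta^{-1}$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm}:}
In view of \eqref{b1} we may assume that $h$ is small. Set
\[
d:=\bar u-\bar u_h,\qquad e:=\bar y-\bar y_h,\qquad E^2:=\|e\|^2+\alpha\|d\|^2,
\]
and split $e=w+\xi$ with $w:=\bar y-y^h\in V$ and $\xi:=y^h-R_hy^h$. The first part solves
\begin{equation}\label{w}
-\Delta w=d-\big(\phi(\bar y)-\phi(\bar y_h)\big),\qquad\text{so that}\qquad\|\Delta w\|\le cE\le c
\end{equation}
by \eqref{b1}. For the second part, \eqref{ritz} and Lemmas~\ref{lem:bounds} and \ref{lem:int} give
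\begin{equation}\label{xi}
\|\xi\|+h\|\xi\|_{H^1(\Omega)}+h\|\xi\|_{L^\infty(\Omega)}\le ch^2,\qquad\|\xi\|_{L^\infty(K)}\le ch^2\ell^2.
\end{equation}

We take $v=w$ in \eqref{c2} and \eqref{adj} and subtract:
\[
(\bar p-\bar p_h,-\Delta w)=\langle\lambda-\lambda_h,e-\xi\rangle+\langle\lambda_h,w-R_hw\rangle.
\]
Inserting \eqref{w} on the left and writing out $\langle\lambda-\lambda_h,e\rangle$ on the right, we arrive at the identity
\begin{equation}\label{id}
\|e\|^2-(\bar p-\bar p_h,d)+\langle\bar\mu-\bar\mu_h,e\rangle=S_1+S_2,
\end{equation}
where
\begin{align*}
S_1&:=(\bar p,Q(\bar y,\bar y_h))+(\bar p_h,Q(\bar y_h,\bar y)),\\
S_2&:=\langle\lambda-\lambda_h,\xi\rangle-\langle\lambda_h,w-R_hw\rangle.
\end{align*}

\emph{The left-hand side.} The sum of \eqref{c3} with $u=\bar u_h$ and \eqref{d3} with $u=\bar u$ reads $-(\bar p-\bar p_h,d)\ge\alpha\|d\|^2$. Since $\mathcal N_h\subset K$, we may take $z=\bar y$ in \eqref{d4}, which gives $\langle\bar\mu_h,e\rangle\le0$. On $K$ we have $I_hy_a\le\bar y_h\le I_hy_b$. The truncation $z\in Y_{ad}$ of $\bar y_h$ to $[y_a,y_b]$ therefore differs from $\bar y_h$ by at most $ch^2$ on $K$, and \eqref{c4} gives $\langle\bar\mu,e\rangle\ge\langle\bar\mu,z-\bar y_h\rangle\ge-ch^2$. So the left-hand side of \eqref{id} is at least $E^2-ch^2$.

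\emph{The term $S_1$.} We have $\|\nabla e\|^2-\|\nabla\xi\|^2=(\nabla w,\nabla(e+\xi))=(-\Delta w,e+\xi)$. Together with \eqref{w} and \eqref{xi} this shows, for some constant $c_0$,
\[
\|\nabla e\|^2+(\phi(\bar y)-\phi(\bar y_h),e)=(d,e)-(\Delta w,\xi)+\|\nabla\xi\|^2\le\|d\|\,\|e\|+c_0h^2.
\]
By the Cauchy--Schwarz inequality the last expression is at most $AB$, where $A^2:=\|e\|^2+c_0h^2$ and $B^2:=\|d\|^2+c_0h^2$. In view of \eqref{small} and \eqref{smallc}, Lemma~\ref{lem:rem} applies to both terms of $S_1$. Thus $S_1\le\kappa E^2+ch^2$.

\emph{The term $S_2$.} From \eqref{b2}, \eqref{xi} and \eqref{ritz} we get $S_2\le ch^2\ell^2+ch\|\Delta w\|$, and $\|\Delta w\|\le cE$.

Altogether \eqref{id} becomes
\[
(1-\kappa)E^2\le ch^2\ell^2+chE,
\]
so that $E\le ch\ell$. This is the estimate for the controls. For the states, \eqref{reg}, \eqref{w} and \eqref{xi} applied to $e=w+\xi$ give
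\[
\|e\|_{H^1(\Omega)}+\|e\|_{L^\infty(\Omega)}\le c\|\Delta w\|+ch\le ch\ell.\tag*{$\Box$}
\]

\begin{remark}
The logarithm in \eqref{main} enters only through the Ritz error $\|\xi\|_{L^\infty(K)}$: the argument shows that the left-hand side of \eqref{main} is at most $c\big(h+\|\xi\|_{L^\infty(K)}^{1/2}\big)$. We do not claim that the logarithm is necessary. Numerical experiments for this discretization can be found in \cite[Section 4]{ADH18}.
\end{remark}

\section*{Appendix: Proof of Lemma~\ref{lem:int}}
We use a weighted estimate for a regularized Green's function, a technique of Frehse and Rannacher \cite{FR}. Let $\ell\ge4$ and $\|\Delta v\|_{H^1(\Omega)}=1$. Sobolev's inequality $\|f\|_{L^t(\Omega)}\le c\sqrt t\,\|\nabla f\|$, with $c$ independent of $t\ge2$ (see \cite[\S~7.8]{GT}), and H\"older's inequality give, for $t=\ell$,
\begin{equation}\label{sob}
\|f\|_{L^4(T)}\le c\sqrt{h\ell}\,\|\nabla f\|\qquad\forall\, f\in H^1_0(\Omega),\ T\in\mathcal T_h,
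\end{equation}
because $h^{-2/\ell}=\exp(2)$.

\emph{Interpolation.} Choose an open set $\Omega_0$ with $K\subset\Omega_0\subset\subset\Omega$, and $\omega\in C_c^\infty(\Omega)$ equal to $1$ near $\bar\Omega_0$. By interior regularity \cite[Theorem 8.10]{GT}, $\omega D^2v$ is bounded in $H^1_0(\Omega)$. For small $h$, on each triangle $T$ meeting $\Omega_0$, the function $\zeta:=v-I_hv$ therefore satisfies
\begin{equation}\label{zeta}
\|\zeta\|_{L^\infty(T)}+h\|\nabla\zeta\|_{L^\infty(T)}\le ch^{3/2}\|D^2v\|_{L^4(T)}\le ch^2\sqrt\ell.
\end{equation}
Globally we have $\|\nabla\zeta\|\le ch$.

\emph{Duality.} Fix $x^0\in K$ and a triangle $T$ with $x^0\in\bar T$. Let $\tilde\delta$ be linear on $T$ and zero elsewhere, with $(\tilde\delta,P)=P(x^0)$ for all linear polynomials $P$. By scaling, $|\tilde\delta|\le ch^{-2}$. Let $g\in V$ solve $-\Delta g=\tilde\delta$, and put $G:=g-R_hg$. From $\|\nabla g\|^2=(\tilde\delta,g)\le ch^{-1/2}\|g\|_{L^4(T)}$, \eqref{sob} and \eqref{ritz} we obtain
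\begin{equation}\label{g}
\|\nabla g\|\le c\sqrt\ell,\qquad\|G\|+h\|\nabla G\|\le ch.
\end{equation}
Galerkin orthogonality gives $(\tilde\delta,v-R_hv)=(\nabla G,\nabla\zeta)$. Since $I_hv-R_hv$ is linear on $T$, it follows that
\begin{equation}\label{rep}
(v-R_hv)(x^0)=\zeta(x^0)-(\tilde\delta,\zeta)+(\nabla G,\nabla\zeta).
\end{equation}

\emph{The weighted estimate.} Let $a(x):=x_i-x^0_i$, where $i\in\{1,2\}$. For $\chi\in X_{h0}$ we have $|D^2(a\chi)|\le2|\nabla\chi|$ on each triangle, and hence
\begin{equation}\label{super}
\|\nabla(a\chi-I_h(a\chi))\|\le ch\|\nabla\chi\|.
\end{equation}
We take $\chi:=R_h(aG)$. Integration by parts, Galerkin orthogonality, \eqref{super} and \eqref{g} give
\[
\|\nabla\chi\|^2=(\nabla(aG),\nabla\chi)=\big(\nabla G,\nabla(a\chi-I_h(a\chi))\big)+2(G,\partial_i\chi)\le ch\|\nabla\chi\|.
\]
Next, $ag\in V$ and $\|\Delta(ag)\|=\|2\partial_ig-a\tilde\delta\|\le c\sqrt\ell$. Using \eqref{reg} for $ag$ and \eqref{super} for $R_hg$, we find
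\[
\|\nabla(aG-\chi)\|\le\|\nabla(aG-I_h(aG))\|\le ch\big(\|\Delta(ag)\|+\|\nabla R_hg\|\big)\le ch\sqrt\ell.
\]
Thus $\|a\nabla G\|\le\|\nabla(aG)\|+\|G\|\le ch\sqrt\ell$. With $\sigma(x):=|x-x^0|+h$ and \eqref{g} we conclude that $\|\sigma\nabla G\|\le ch\sqrt\ell$.

\emph{Conclusion.} We have $\|\sigma^{-1}\|\le c\sqrt\ell$, and $\sigma^{-1}\le c$ outside $\Omega_0$. Hence \eqref{zeta} and $\|\nabla\zeta\|\le ch$ imply $\|\sigma^{-1}\nabla\zeta\|\le ch\ell$. The last term in \eqref{rep} is therefore bounded by $ch^2\ell^{3/2}$, and by \eqref{zeta} the other two are bounded by $ch^2\sqrt\ell$. All constants are independent of $x^0\in K$.\hfill$\Box$

\end{document}
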